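# THE LIMIT OF GRADIENT DESCENT AT REGULAR MINIMA OF POLYNOMIAL LOSSES IS ALGEBRAIC OR HAS NO CLOSED FORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near a regular surface of minima, gradient descent (GD) with a stable constant learning rate converges to a single minimizer. For gradient flow, several standard models admit a formula for this minimizer. This work asks whether such formulas exist at finite learning rates. For every polynomial loss with a regular surface of minima, a dichotomy is proved on the connected region of convergence around that surface. Each polynomial observable of the limit is either an algebraic function of the initialization and the learning rate, or it has no closed form. In the second case it satisfies no algebraic differential equation in the learning rate for almost every initialization, and none along almost every line of initializations for almost every learning rate. Two criteria then exclude the algebraic case. One uses the Hessian at any other critical point, and the other covers every hypersurface of minima with non-constant sharpness. As a consequence, overparameterized diagonal linear networks with generic data have no nondegenerate closed-form implicit regularizer valid on an open set of initializations and learning rates. The absence of a closed form is also proved for the final norm in square matrix factorization with invertible target, and for the test predictions of two-layer tanh networks on almost every dataset with fewer samples than input dimensions.

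## 1 INTRODUCTION

Given a loss $f$, an initialization $x_0=x$ and a constant learning rate $\eta$, GD iterates
$$x_{k+1}=F_\eta(x_k),\qquad F_\eta(x)=x-\eta\nabla f(x). \tag{1}$$
In overparameterized models the minima form a surface $M$. Anonymous (2027) shows that GD started near a stable point of $M$ converges, and determines its direction of approach from the Hessian at the limit. That description leaves the limit itself unspecified. Which point $\pi(x,\eta)=\lim_k x_k$ of $M$ is selected is the problem of implicit bias.

For gradient flow this problem has exact answers. In matrix factorization a conservation law restricts the limit algebraically. In diagonal linear networks the limit minimizes an explicit hyperbolic entropy. For GD, the known answers are expansions in $\eta$ or expressions that involve the whole trajectory. It is natural to ask whether a better choice of variables, special functions or regularizer would give an exact formula.

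In the standard models it would not. We take *closed form* in the broad sense of differential algebra. It covers everything built from algebraic functions, exponentials and logarithms by composition, integration in one variable, solution of algebraic ordinary differential equations, and solution of nondegenerate implicit equations. The following results are proved for polynomial losses with a regular surface of minima.

- **Dichotomy:** A polynomial observable of the limit is either algebraic in $(x,\eta)$ or has no closed form. Nothing in between occurs, so no logarithm or entropy can appear in an essential way.
- **Saddle criterion:** If some critical point has more distinct nonzero Hessian eigenvalues than the codimension of $M$, some coordinate of the limit has no closed form. If all its eigenvalues are nonzero and distinct, no observable that varies on $M$ has one.
- **Sharpness criterion:** If $M$ has codimension one and its points are not all equally sharp, some coordinate of the limit has no closed form.

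The statements hold for almost every initialization and learning rate in the connected region of convergence around $M$. This region contains each point of the gradient-flow basin once $\eta$ is small enough. Special initializations and special learning rates may be exceptional.

## 2 Related Work

The direction of convergence of GD is studied near isolated minima by Chen et al. (2026) and Bégout et al. (2026), and near a surface of minima by Anonymous (2027). The setting and the example of Section 3 come from the last of these. Smoothness of limit maps goes back to Falconer (1983), and Li et al. (2022) use the limit map of gradient flow to analyze stochastic training.

Exact descriptions of the gradient-flow limit rest on conservation laws (Du et al., 2018; Marcotte et al., 2023) or on mirror-flow structure (Woodworth et al., 2020; Azulay et al., 2021). At finite learning rates, Barrett and Dherin (2021) derive a first-order correction, and the preprint *Lost in Discretization* (2027) asks which conservation laws survive gradient steps. The closest exact result is that of Even et al. (2023) for diagonal linear networks. There the limit minimizes a hyperbolic entropy whose parameters are infinite sums along the trajectory. Corollary 5.2 shows that, for general initializations, these sums cannot be replaced by a closed form.

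Earlier negative results rule out norms as regularizers (Razin and Cohen, 2020), or regularizers that depend on the weights alone (Vardi and Shamir, 2021). Liang and Montúfar (2025) exhibit chaotic selection at large learning rates. The regularizers excluded here may depend on the initialization and the learning rate, and the obstruction is present at arbitrarily small $\eta$.

Dichotomies of this kind are known in one variable, for linearizing maps (Ritt, 1926; Becker and Bergweiler, 1995) and for linear difference equations (Adamczewski et al., 2021). Casale and Roques (2008) give Galois-theoretic obstructions to the integrability of symplectic maps. Our proof combines three classical tools: the coefficient recursion of Hurwitz (1889), Kronecker's finiteness argument, and the auxiliary functions of Mahler's method (Nishioka, 1996). The last step is a function-field analogue of arithmetic algebraicity criteria such as that of Bost (2001), with the learning rate as the variable. The use of multiplicatively independent multipliers to exclude rational invariants is also classical; see Amerik et al. (2011). To our knowledge the dichotomy is new, as are its consequences for GD.

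## 3 A Motivating Two-Dimensional Example

Let $f(x,y)=\frac12(xy-1)^2$, and put $u=x^2-y^2$ and $v=xy-1$. Gradient flow conserves $u$, so its limit on the positive branch of $xy=1$ satisfies $(x^*)^2=\frac12\big(u+\sqrt{u^2+4}\big)$. One GD step multiplies $u$ by $1-\eta^2v^2$. Hence
$$u^*=u\prod_{k\ge0}(1-\eta^2v_k^2)=u\Big(1-\frac{\eta^2v^2}{1-\mu^2}+O(v^3)\Big),\qquad \mu=1-\eta\sqrt{u^2+4}. \tag{2}$$
The coefficient of $v^k$ is rational in $\eta$, with denominators built from $1-\mu^j$ for $j\le k$. The pole at $\mu=-1$ is the stability threshold. The further possible poles are complex learning rates at which $\mu$ is a root of unity. Some of them could cancel, and we never need to decide which. The argument has three steps.

1. If $u^*$ satisfied an algebraic differential equation, all the coefficients together would have only finitely many poles.
2. Finitely many poles would force $u^*$ to be algebraic. GD would then have a non-constant rational conserved quantity.
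3. No such quantity exists. At the saddle $(0,0)$ the Hessian has eigenvalues $\pm1$. Gradient flow can conserve $(x+y)(x-y)$ because these add to zero. For GD the multipliers are $1\mp\eta$, and $(1-\eta)^a(1+\eta)^b\equiv1$ only for $a=b=0$.

Therefore the limit of GD has no closed form, even for this loss. The first two steps work for every polynomial loss.

## 4 Main Theorems

Let $f$ be a real polynomial on $\mathbb R^n$. A *regular surface of minima* is a connected embedded submanifold $M$ of codimension $m$, with $1\le m<n$, that consists of local minima and on which $\nabla^2f$ has rank $m$. The positive Hessian eigenvalues at $p\in M$ are $\lambda_1(p)\le\dots\le\lambda_m(p)$. They need not be distinct.

Let $\mathcal C$ be the set of pairs $(x,\eta)$, $\eta>0$, for which GD converges to a point $p\in M$ with $\eta\lambda_m(p)<2$. Write $\pi(x,\eta)=p$. Let $\mathcal D$ be the connected component of $\mathcal C$ that contains all pairs $(p,\eta)$ with $p\in M$ and $0<\eta<2/\lambda_m(p)$. By Lemma 7.1, $\mathcal D$ is open and $\pi$ is analytic on it. Moreover, if gradient flow from $x$ converges to a point of $M$, then $(x,\eta)\in\mathcal D$ for all small $\eta$.

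An analytic function is *differentially algebraic* (DA) if it and its partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb R$. In one variable this means $P(y,y',\dots,y^{(r)})=0$ for some nonzero polynomial $P$. The class contains the elementary, Bessel and elliptic functions, and it is closed under the operations listed in Section 1. It does not contain the Gamma function or general infinite products.

We say that an analytic function $h$ on $\mathcal D$ **has no closed form** if both of the following hold.

- **(T1)** For almost every $(x,\eta)\in\mathcal D$, the germ $\tau\mapsto h(x,\eta+\tau)$ is not DA.
- **(T2)** For almost every $(x,\eta,\nu)\in\mathcal D\times\mathbb R^n$, the germ $\tau\mapsto h(x+\tau\nu,\eta)$ is not DA.

Thus (T1) excludes formulas in $\eta$ whose constants depend arbitrarily on $x$, and (T2) excludes formulas in $x$ whose constants depend arbitrarily on $\eta$.

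**Theorem 4.1 (Dichotomy).** *Let $f$ be a polynomial with a regular surface of minima $M$, let $\psi$ be a polynomial, and put $h=\psi\circ\pi$. Then either $P(x,\eta,h)=0$ on $\mathcal D$ for some nonzero polynomial $P$, or $h$ has no closed form.*

The first alternative occurs. For $f=(\|x\|^2-1)^2$ one has $\pi=x/\|x\|$ near $M$. The next two theorems exclude it.

**Theorem 4.2 (Saddle criterion).** *Let $f$ and $M$ be as above. Suppose that $f$ has a critical point in $\mathbb R^n$ whose Hessian has $s$ distinct nonzero eigenvalues.*

1. *If $s>m$, at least one coordinate of $\pi$ has no closed form.*
2. *If $s=n$, then $\psi\circ\pi$ has no closed form for every polynomial $\psi$ that is non-constant on $M$.*

**Theorem 4.3 (Sharpness criterion).** *Let $f$ and $M$ be as above, with $m=1$. If $\lambda_1$ is non-constant on $M$, at least one coordinate of $\pi$ has no closed form.*

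The sphere shows that the hypothesis on $\lambda_1$ cannot be dropped. The proofs are in Sections 7 and 8.

## 5 Applications

The proofs of the following statements are in Section 9.

### 5.1 Minimalist Examples

**Corollary 5.1.** *For $f=\frac12((xy)^d-1)^2$ with $d\ge1$ and $M=\{xy=1,\ x>0\}$, the function $\psi\circ\pi$ has no closed form for every polynomial $\psi$ that is non-constant on $M$. For $f=\frac12(x_1\cdots x_L-1)^2$ with $L\ge2$ and $M$ the positive sheet of minima, no coordinate of $\pi$ has a closed form.*

In the first family this includes the final sharpness, which is $d^2(x^2+y^2)$ on $M$.

### 5.2 Neural Networks

A diagonal linear network has weights $x=(a,b)\in\mathbb R^{2d}$, predictor $\beta=a\odot b$ and loss $f=\frac12\|X\beta-y\|^2$. Here $X\in\mathbb R^{m\times d}$ has rank $m<d$. Let $M$ be any component of the set of zero-loss weights at which the Hessian has rank $m$. Let $\beta^*(x,\eta)$ be the limiting predictor.

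**Corollary 5.2 (Diagonal linear networks).** *Suppose that the $d$ numbers $|(X^\top y)_i|$ are nonzero and distinct.*

1. *For every $z$ outside the row space of $X$, the prediction $z^\top\beta^*$ has no closed form.*
2. *There is no DA function $R(\beta,x,\eta)$ such that, on some nonempty open subset of $\mathcal D$, $\beta^*(x,\eta)$ is a nondegenerate critical point of $R(\cdot,x,\eta)$ on $\{X\beta=y\}$. The same is true for functions $R(\beta,x)$ at almost every fixed $\eta$, and for functions $R(\beta,\eta)$ at almost every fixed $x$.*

**Corollary 5.3 (Matrix factorization).** *Let $f=\frac12\|AB-Y\|_F^2$ with $A,B,Y\in\mathbb R^{d\times d}$ and $Y$ invertible. On either component of $\{AB=Y\}$, the limit of $\|A\|_F^2+\|B\|_F^2$ has no closed form.*

The definitions of Section 4 also make sense for analytic losses. Consider the network $z\mapsto a^\top\sigma(Wz)$ with $W\in\mathbb R^{w\times d}$ and $w\ge2$. Both layers are trained with the square loss on $m$ samples.

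**Corollary 5.4 (Nonlinear networks).** *Let $\sigma$ be analytic on $\mathbb R$ with $\sigma(0)=0$ and $\sigma'>0$, for example $\sigma=\tanh$, and let $m<d$. For almost every dataset and test input, and every component $M$ of the set of zero-loss weights with $a\ne0$, the limiting test prediction has no closed form.*

## 6 Conclusion

At a regular surface of minima of a polynomial loss, each polynomial observable of the limit of GD is either algebraic or beyond all algebraic differential equations. In the models of Section 5 the second case holds. Exact descriptions of their implicit bias at general initializations must therefore involve objects such as the infinite product in (2). This does not prevent accurate approximation or fast numerical evaluation. Three questions remain.

- The algebraic case is not classified. We do not know whether Theorem 4.3 holds in every codimension.
- The results hold almost everywhere. They do not decide a prescribed learning rate, or a lower-dimensional family of initializations such as $b=0$ in a diagonal network.
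- For non-polynomial losses we obtain only the generic statement of Corollary 5.4, and no dichotomy.

## REFERENCES

B. Adamczewski, T. Dreyfus, and C. Hardouin. Hypertranscendence and linear difference equations. *J. Amer. Math. Soc.*, 34, 2021.

E. Amerik, F. Bogomolov, and M. Rovinsky. Remarks on endomorphisms and rational points. *Compositio Math.*, 147, 2011.

Anonymous. On the asymptotic behavior of gradient descent. Under review at ICLR, 2027.

S. Azulay et al. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.

D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.

P.-G. Becker and W. Bergweiler. Hypertranscendency of conjugacies in complex dynamics. *Math. Ann.*, 301, 1995.

P. Bégout, J. Bolte, T. Mariotti, and F. Silva. Gradient extremals, talwegs, valleys, and directional alignment for generic gradient descent. arXiv:2604.11213, 2026.

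J.-B. Bost. Algebraic leaves of algebraic foliations over number fields. *Publ. Math. IHÉS*, 93, 2001.

G. Casale and J. Roques. Dynamics of rational symplectic mappings and difference Galois theory. *IMRN*, 2008.

S. Chen, J. Peng, X. Li, and Y. Zhao. On the convergence direction of gradient descent. *ICLR*, 2026.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

M. Even, S. Pesme, S. Gunasekar, and N. Flammarion. (S)GD over diagonal linear networks: Implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.

K. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 27, 1983.

A. Hurwitz. Sur le développement des fonctions satisfaisant à une équation différentielle algébrique. *Ann. Sci. ENS*, 6, 1889.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

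S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. Preprint, 2025.

*Lost in Discretization: Which Conservation Laws Survive Gradient Steps?* arXiv:2612.47272, 2027.

S. Marcotte, R. Gribonval, and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. *NeurIPS*, 2023.

K. Nishioka. *Mahler Functions and Transcendence*. Lecture Notes in Mathematics 1631, Springer, 1996.

N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

J. F. Ritt. Transcendental transcendency of certain functions of Poincaré. *Math. Ann.*, 95, 1926.

G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## APPENDIX

Section 7 proves the dichotomy, Section 8 the two criteria, and Section 9 the corollaries. The standard facts (F1)–(F5) are stated in Section 10. Throughout, $e=n-m$ and $F=F_\eta$.

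## 7 PROOF OF THE GENERAL DICHOTOMY

### 7.1 Local Coordinates and the Limit Map

Fix $p\in M$ and write $\lambda_i=\lambda_i(p)$. In an orthonormal eigenbasis of $\nabla^2f(p)$, write $x-p=(t,s)$, where $t\in\mathbb R^e$ is tangential and $s\in\mathbb R^m$ is normal. Put
$$v_i=\lambda_i^{-1}\,\partial f/\partial s_i=s_i+O(\|x-p\|^2).$$
Then $(t,v)$ are analytic coordinates. The manifold $\{v=0\}$ contains $M$ near $p$ and has the same dimension, so the two coincide there. In particular $M$ is analytic.

Put $\mu_i=1-\eta\lambda_i$. Since $\nabla f$ vanishes on $M$, for bounded $\eta$ we have
$$F(t,v)=A(t,v)+\eta\,O\big(\|v\|\,\|(t,v)\|\big),\qquad A=\operatorname{diag}(I_e,\mu_1,\dots,\mu_m). \tag{3}$$

**Lemma 7.1.** *The set $\mathcal C$ is open and $\pi$ is analytic on it. If gradient flow from $x$ converges to $p\in M$, then $(x,\eta)\in\mathcal D$ for all small $\eta>0$.*

*Proof.* Let $0<\eta_0<2/\lambda_m$. On a complex neighborhood of $(p,\eta_0)$, equation (3) shows that a step contracts $\|v\|$ by a fixed factor and moves $t$ by $O(\|v\|)$. On a smaller neighborhood the iterates therefore stay in the chart and converge uniformly. Their limit is holomorphic. The identity $\pi(x,\eta)=\pi(F^j(x),\eta)$ extends this conclusion to all of $\mathcal C$.

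For small real $\eta$, a step near $p$ contracts $\|v\|$ by $1-c\eta$ and moves $t$ by $O(\eta\|v\|)$. Hence $U\times(0,\eta_1)\subset\mathcal C$ for some ball $U$ about $p$ and some $\eta_1>0$. Let $\Gamma$ be the closure of the flow trajectory from $x$. Euler's method converges uniformly on bounded time intervals, so for small $\eta$ GD enters $U$ from every point of $\Gamma$. Thus $\Gamma\times(0,\eta_2)\subset\mathcal C$ for some $\eta_2>0$. This set is connected and contains pairs $(p,\eta)$. □

For a function $y$ of one variable, let $\mathcal W_r[y]$ be the Wronskian of all monomials of degree at most $r$ in $y,y',\dots,y^{(r)}$. By (F1), $y$ is DA if and only if $\mathcal W_r[y]\equiv0$ for some $r$.

**Lemma 7.2.** *Let $y_\omega(\tau)$ be a jointly analytic family of germs at $\tau=0$, with $\omega$ in a connected open set. If $y_\omega$ is DA for a set of $\omega$ of positive measure, then there is an $r$ with $\mathcal W_r[y_\omega]\equiv0$ for every $\omega$.*

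*Proof.* For some $r$, the identity $\mathcal W_r[y_\omega]\equiv0$ holds on a set of positive measure. Each Taylor coefficient of $\mathcal W_r[y_\omega]$ is analytic in $\omega$, so it vanishes identically. □

### 7.2 Taylor Coefficients as Functions of the Learning Rate

Let $K_0\subset\mathbb R$ be the field generated by the coefficients of $f$ and $\psi$. Choose the eigenbasis above with entries algebraic over $K_0(p)$. Let $K$ be the finite extension of $K_0(p)$ generated by these entries and the $\lambda_i$. Since $m$ components of $\nabla f$ vanish at $p$ with independent differentials, $K$ has transcendence degree at most $e$ over $K_0$.

Call $p$ *generic* if every polynomial over $K_0$ that vanishes at $p$ vanishes on $M$. Generic points are dense, because $K_0$ is countable and $M$ is connected and analytic. For any two generic points $p,p'$, the assignment $p\mapsto p'$ extends to a $K_0$-embedding $\iota:K\to\mathbb C$.

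From now on $\eta$ is also treated as an indeterminate. Write $\mu^\alpha=\prod_i\mu_i^{\alpha_i}$.

**Lemma 7.3.** *The Taylor series of $h(\cdot,\eta)$ at $p\in M$ is $H=\sum_\gamma c_\gamma(\eta)(x-p)^\gamma$ with $c_\gamma\in K(\eta)$. Every finite pole of a coefficient $c_\gamma$ is a zero of some $\mu_i$, or of $1-\mu^\alpha$ for some $\alpha\in\mathbb N^m\setminus\{0\}$. If $p$ and $p'$ are generic, $\iota$ carries the coefficients at $p$ to those at $p'$.*

*Proof.* The Taylor series satisfies
$$H\circ F=H,\qquad H-\psi\in(\partial_1f,\dots,\partial_nf). \tag{4}$$
In the coordinates $(t,v)$ this ideal is $(v_1,\dots,v_m)$. So the second condition prescribes the coefficients $H_{\beta0}$, where $H_{\beta\alpha}$ denotes the coefficient of $t^\beta v^\alpha$.

Write $F=N\circ A$. Then $N$ is tangent to the identity and fixes $\{v=0\}$ pointwise. The first condition in (4) is automatic for $\alpha=0$. For $\alpha\ne0$ it reads
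$$H_{\beta\alpha}=\frac{\mu^\alpha}{1-\mu^\alpha}\,(H\circ N-H)_{\beta\alpha}. \tag{5}$$
The right side involves only coefficients of $H$ of lower total degree. Hence (4) has a unique solution over any field containing $K(\eta)$, with coefficients in $K[\eta,\mu_i^{-1},(1-\mu^\alpha)^{-1}]$.

The same recursion holds for real $\eta\in(0,2/\lambda_m)$ different from every $1/\lambda_i$. So this solution specializes to the Taylor series of $h$. Finally, $\iota H$ solves (4) at $p'$, and uniqueness gives the last claim. □

For the rest of Section 7, fix a generic $p$. Let $V$ be a normal projective variety over $K_0$ with function field $K$. Each prime divisor of $V\times\mathbb P^1$ defines a non-archimedean absolute value on $K(\eta)$. There are two kinds.

- A *vertical* divisor comes from a divisor of $V$. On $K[\eta]$, its absolute value is the maximum over the coefficients.
- A *horizontal* divisor is a place of $K(\eta)$ that is trivial on $K$. It measures the order of vanishing at a value of $\eta$ in $\overline K\cup\{\infty\}$.

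**Lemma 7.4.** *For each prime divisor there is a constant $C$ with $|c_\gamma|\le C^{|\gamma|+1}$ for all $\gamma$. For all but finitely many vertical divisors, $|c_\gamma|\le1$ for all $\gamma$.*

*Proof.* We first bound $|\mu^\alpha/(1-\mu^\alpha)|$ by a constant $B\ge1$ independent of $\alpha\neq0$. If $|\mu^\alpha|>1$, this ratio equals $1$. That settles the place $\eta=\infty$.

At a vertical divisor, the remaining case is $|\mu^\alpha|=1$. The coefficient of $\eta$ in $1-\mu^\alpha$ is $\sum_i\alpha_i\lambda_i>0$. The absolute value is trivial on $\mathbb Q$, so it takes only finitely many values on the $\mathbb Q$-span of the $\lambda_i$. This bounds $|1-\mu^\alpha|$ from below.

At a finite horizontal place, note that the logarithmic derivative of $\mu^\alpha$ is $-\sum_i\alpha_i\lambda_i/\mu_i$. It is nonzero and has a numerator of degree less than $m$. Hence $1-\mu^\alpha$ vanishes to order at most $m$, and the bound follows.

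By (F2), there is a $C_1\ge1$ such that the coefficients of $N$ of degree $k\ge2$ are at most $C_1^{k-1}$. After enlarging $C_1$, we also have $|H_{\beta0}|\le C_1^{|\beta|+1}$. If a monomial of degree $j$ is composed with $N$, its coefficients of degree $k$ are at most $C_1^{k-j}$. Induction in (5) now bounds the coefficients of $H$ of degree $k$ by $C_1(BC_1)^k$. By (F2), a bound of the same type holds in the coordinates $x-p$.

For all but finitely many vertical divisors, the entries of $p$ and of the eigenbasis are integral, and the $\lambda_i$ are units. Then $\mu_i$ and $1-\mu^\alpha$ are units, because their leading coefficients in $\eta$ are. The coordinate changes and the recursion (5) then preserve integrality. □

### 7.3 A Differential Equation Leaves Finitely Many Poles

**Lemma 7.5.** *For each $b$, only finitely many $\xi\in\overline K$ have degree at most $b$ over $K$ and satisfy $\prod_i(1-\xi\lambda_i)^{\alpha_i}=1$ for some $\alpha\in\mathbb N^m\setminus\{0\}$.*

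*Proof.* The field $K$ is finitely generated. Let $z=(z_1,\dots,z_r)$ be a transcendence basis over $\mathbb Q$. Choose a nonzero $q\in\mathbb Z[z]$ such that every $q/\lambda_i$ is integral over $\mathbb Z[z]$.

Let $\xi$ be as in the statement. Every valuation ring of $\overline K$ that contains $\mathbb Z[z]$ contains some $1-\xi\lambda_i$, since a product of positive powers of these elements is $1$. It therefore contains $q\xi=(q/\lambda_i)(\xi\lambda_i)$. By (F3), $q\xi$ is integral over $\mathbb Z[z]$. Its minimal polynomial over $\mathbb Q(z)$ thus has coefficients in $\mathbb Z[z]$, and its degree is bounded.

For every embedding $\jmath:\overline K\to\mathbb C$, some $|\jmath(1-\xi\lambda_i)|$ is at most $1$. Hence
$$|\jmath(q\xi)|\le2\max_i|\jmath(q/\lambda_i)|\le C(1+\|\jmath z\|)^C,$$
where $C$ depends only on the monic equations of the $q/\lambda_i$. This bounds all conjugates of $q\xi$.

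The coefficients of the minimal polynomial are therefore bounded by $C'(1+\|z\|)^{C'}$ at all algebraically independent points of $\mathbb C^r$. By density they are so bounded everywhere. Only finitely many integer polynomials satisfy such a bound. □

**Lemma 7.6.** *If (T1) or (T2) fails, the coefficients $c_\gamma$ together have only finitely many poles in $\overline K$.*

*Proof.* Let $\nu$ be a vector of indeterminates and $K'=K(\nu)$. Put
$$y=H(p+\tau\nu)=\sum_ka_k\tau^k,\qquad a_k=\sum_{|\gamma|=k}c_\gamma\nu^\gamma\in K'(\eta).$$
The poles of $a_k$ are exactly the poles of the $c_\gamma$ with $|\gamma|=k$.

Suppose (T1) fails. By Lemma 7.2, some Wronskian $\mathcal W_r$ of $h$ with respect to $\eta$ vanishes on $\mathcal D$. So it vanishes for $y$ in the differential field $K'(\eta)((\tau))$, whose constants for $\partial_\eta$ are $K'((\tau))$. By (F1),
$$P(y,\partial y,\dots,\partial^ry)=0 \tag{6}$$
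for some nonzero $P\in K'[[\tau]][Y_0,\dots,Y_r]$, with $\partial=\partial_\eta$.

Suppose instead that (T2) fails. The same argument gives an equation in $\partial_\tau$ over $K'(\eta)$. Multiplying by powers of $\tau$ and clearing denominators, we obtain (6) with $\partial=\tau\partial_\tau$ and a nonzero $P\in K'[\eta,\tau][Y_0,\dots,Y_r]$.

In either case choose $P$ of least total degree in $Y$. Then some $P_{Y_i}(y,\dots,\partial^ry)$ is nonzero. Let $k_0$ be the least order in $\tau$ of these series, and let $\ell_i\in K'(\eta)$ be their coefficients of $\tau^{k_0}$. Write $y_{<k}=\sum_{j<k}a_j\tau^j$.

For $k>k_0$, expand (6) about $y_{<k}$ and take the coefficient of $\tau^{k+k_0}$. The quadratic remainder is $O(\tau^{2k})$ and does not contribute. We get
$$L_k\,a_k=-[\tau^{k+k_0}]\,P(y_{<k},\dots,\partial^ry_{<k}). \tag{7}$$
Here $L_k=\sum_i\ell_i\partial_\eta^i$ in the first case, and $L_k=\sum_i\ell_ik^i$ in the second. The right side of (7) is regular at every $\xi\in\overline K$ at which $a_0,\dots,a_{k-1}$ are regular.

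In the first case, $L_k$ is a nonzero operator that does not depend on $k$. Discard the poles of $a_0,\dots,a_{k_0}$, the poles of the $\ell_i$, and the zeros of the leading coefficient of $L_k$. At any other point, a pole of $a_k$ would produce a pole of $L_ka_k$. By induction no $a_k$ has a pole there.

In the second case, $L_k\in K'(\eta)$ is nonzero for all $k$ greater than some $k_1\ge k_0$. Its numerator has degree at most some $b$ that is independent of $k$. Let $\xi$ be a pole that first occurs at an index $k>k_1$. By (7), $L_k$ vanishes at $\xi$. So $\xi$ has degree at most $b$ over $K'$. As $K'/K$ is purely transcendental, it has degree at most $b$ over $K$. By Lemmas 7.3 and 7.5 there are finitely many such $\xi$. □

### 7.4 Finitely Many Poles Force Algebraicity

The next proposition and Lemma 7.6 together prove Theorem 4.1.

**Proposition 7.7.** *If the $c_\gamma$ together have finitely many poles in $\overline K$, then $h$ is algebraic over $K_0(x,\eta)$.*

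*Proof.* By Lemma 7.4 and the hypothesis, there is an effective divisor $\Delta$ on $V\times\mathbb P^1$ such that
$$c_\gamma\in\mathcal L\big((|\gamma|+1)\Delta\big)\quad\text{for all }\gamma. \tag{8}$$
Here $\mathcal L(\Delta)$ is the space of rational functions whose poles are bounded by $\Delta$. Enlarge $\Delta$ so that $\eta$ and the coordinates of $p$ lie in $\mathcal L(\Delta)$. Suppose that $h$ is not algebraic over $K_0(x,\eta)$.

*Step 1: an auxiliary function.* Let $T$ be a large integer and let $D\le T$. Consider polynomials $P\in K_0[\eta,x,Y]$ of degree at most $T$ in $\eta$, at most $D$ in $x$, and at most $D$ in $Y$. They form a space of dimension at least $cTD^{n+1}$. Put $G=P(\eta,x,h)$. By (8), the Taylor coefficients of $G$ at $p$ of order $k$ lie in
$$\mathcal L\big((T+2D+k)\Delta\big). \tag{9}$$

Let $E$ be a coordinate $m$-plane complementary to $T_pM$. We require that the restriction of $G$ to $p+E$ vanish to order $T$ at $p$. This concerns $O(T^m)$ coefficients, each lying in $\mathcal L(4T\Delta)$. By (F4), it amounts to $O(T^m\cdot T^{e+1})=O(T^{n+1})$ linear conditions over $K_0$. So there is a solution $P\neq0$ with
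$$D=O\big(T^{n/(n+1)}\big)=o(T). \tag{10}$$
Since $h$ is not algebraic, the Taylor series of $G$ at $p$ is nonzero in $K(\eta)[[x-p]]$. Let $T'$ be its order.

*Step 2: its leading form.* By Lemma 7.3, any Taylor coefficient of $G$ that vanishes at $p$ vanishes at every generic point. By continuity it vanishes along $M$ near $p$.

The slices $p'+E$ with $p'\in M$ fill a neighborhood of $p$, and $G$ vanishes to order $T$ on each of them. Hence $T'\ge T$. Also, all derivatives of $G$ of order less than $T'$ vanish along $M$. So in the coordinates $(t,v)$, the leading form of $G$ involves only $v$:
$$G=\sum_{|\alpha|=T'}g_\alpha v^\alpha+\text{terms of higher total degree}.$$

For $g\in K(\eta)$, let $\deg g$ be the degree of its numerator minus that of its denominator. Each $g_\alpha$ is a $K$-linear combination of coefficients in (9) with $k=T'$. So its denominator has degree at most $C_1T'$. Choose $\alpha$ with $g_\alpha\ne0$. Then
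$$\deg g_\alpha\ge-C_1T'. \tag{11}$$
The constants $C_1$ and $C_2$ (below) depend only on $\Delta$.

*Step 3: iteration.* By (3), the coefficient of $v^\alpha$ in $G\circ F^j$ is $g_\alpha\mu^{j\alpha}$. Each $\mu_i$ has degree one in $\eta$. By (11), this coefficient has degree at least $(j-C_1)T'$.

On the other hand, $h\circ F=h$ gives
$$G\circ F^j=P\big(\eta,F^j(x),h\big).$$
The map $F^j$ is a polynomial in $(x,\eta)$. Let $d_j$ be its degree in $\eta$. By (8) at $\eta=\infty$, every Taylor coefficient of the right side of order $T'$ has degree at most $T+d_jD+C_2(T'+D)$. The same bound holds for the coefficients of the leading form in $(t,v)$, since these are $K$-linear combinations of them.

Using $D\le T\le T'$ and dividing by $T'$, we obtain
$$j\le C_1+2C_2+1+d_j\,D/T.$$
Fix $j>C_1+2C_2+2$ and let $T\to\infty$. This contradicts (10). □

## 8 PROOFS OF THE TWO CRITERIA

### 8.1 Proof of Theorem 4.2

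Let $\mathcal I\subset\mathbb R(x,\eta)$ be the field of rational functions $R$ with $R\circ F=R$.

First, if $h=\psi\circ\pi$ is algebraic over $\mathbb R(x,\eta)$, then it is algebraic over $\mathcal I$. To see this, work with germs at a point $(p,\eta_0)\in\mathcal D$, $p\in M$, where $F$ is locally invertible. Compose the coefficients of the monic minimal polynomial of $h$ with $F$. Since $h\circ F=h$, the result is a monic polynomial of the same degree that annihilates $h$. So the coefficients are unchanged.

Next we show that
$$\operatorname{trdeg}\big(\mathcal I/\mathbb R(\eta)\big)\le n-s. \tag{12}$$
Take linear coordinates $\xi$ centered at the given critical point in which the Hessian is $\operatorname{diag}(\kappa_1,\dots,\kappa_n)$. Number them so that $\kappa_1,\dots,\kappa_s$ are the distinct nonzero eigenvalues.

Order monomials first by degree and then lexicographically. Every nonzero $R\in\mathbb R(\eta)(\xi)$ has a lowest term $c\,\xi^{a(R)}$ with $a(R)\in\mathbb Z^n$, namely the quotient of the lowest terms of its numerator and denominator. Composition with $F$ multiplies this term by $\prod_i(1-\eta\kappa_i)^{a_i(R)}$. For $R\in\mathcal I$ this product is $1$. Therefore
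$$\sum_{i:\ \kappa_i=\kappa_j}a_i(R)=0\qquad(j=1,\dots,s).$$

Consider a nonempty sum $\sum_bR_b\,\xi_1^{b_1}\cdots\xi_s^{b_s}$ with nonzero $R_b\in\mathcal I$. By the last display, the lowest exponent of a summand determines $b$. These exponents are thus distinct, and the sum is nonzero. Hence $\xi_1,\dots,\xi_s$ are algebraically independent over $\mathcal I$, which proves (12).

The map $\pi$ is the identity on $M$, so $n-m$ of its coordinates are algebraically independent over $\mathbb R(\eta)$. If all coordinates are algebraic, (12) gives $s\le m$. If $s=n$ and $\psi\circ\pi$ is algebraic, then (12) shows that it is algebraic over $\mathbb R(\eta)$. It is then locally independent of $x$, so $\psi$ is constant on $M$. Both claims now follow from Theorem 4.1. □

### 8.2 Proof of Theorem 4.3

By Theorem 4.1, it suffices to derive a contradiction from the assumption that all coordinates of $\pi$ are algebraic. Choose $p\in M$ at which $b=\nabla_M\lambda_1(p)$ is nonzero. Write $\lambda=\lambda_1(p)$ and $\mu=1-\eta\lambda$. Use the linear coordinates $x-p=(t,s)$, where now $s$ is a scalar. Let $\Omega$ be an algebraic closure of $\mathbb R(\eta)$.

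*Step 1: the fiber is a polynomial curve.* By Lemma 7.3, the tangential coordinates of $\pi$ are power series $t+O(\|(t,s)\|^2)$ over $\mathbb R(\eta)$. Their zero set is an $F$-invariant formal curve $t=c(s)$ with $c=O(s^2)$. By (F2), $c$ is algebraic.

The Zariski closure of this formal curve is an irreducible affine curve over $\Omega$. Let $Z$ be its normalization and $\overline Z$ the smooth completion, of genus $g$. Let $\Sigma=\overline Z\setminus Z$, a nonempty finite set. The polynomial map $F$ induces a self-map $\phi$ of $\overline Z$ with $\phi^{-1}(\Sigma)\subset\Sigma$. It has a fixed point in $Z$ with multiplier $\mu$.

If $\deg\phi\ge2$, then $\phi$ is totally ramified over $\Sigma$, and the Riemann–Hurwitz formula gives $2g-2+|\Sigma|\le0$. If $\deg\phi=1$, the same inequality follows from (F5), because $\mu$ is not a root of unity. So $g=0$ and $|\Sigma|\le2$.

If $|\Sigma|=2$, then $\phi$ is a monomial map of $\Omega^*$, and its multiplier at a fixed point is an integer. This is impossible since $\mu$ depends on $\eta$. Hence $Z$ is the affine line. There are therefore polynomials $s(\vartheta)\ne0$ and $t(\vartheta)$ over $\Omega$, vanishing at $\vartheta=0$, with
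$$t(\vartheta)=c(s(\vartheta)). \tag{13}$$

*Step 2: the fiber near the stability threshold.* Put $\eta_0=2/\lambda$ and $\delta=2-\eta\lambda$, so that $\mu=-1+\delta$. Rescale by $s=\delta S$ and $t=\delta T$.

Let $\varphi$ be the unit normal at $p$. The tangential part of $\nabla^3f[\varphi,\varphi]$ is $b$. The form $\nabla^3f$ vanishes on triples of tangent vectors, as one sees by differentiating $\nabla^2f\cdot\dot\gamma=0$ along curves $\gamma$ in $M$.

In the rescaled coordinates, $F=A_0+\delta Y_0+O(\delta^2)$. Here $A_0(S,T)=(-S,T)$, and $Y_0$ is the sum of $(S,0)$ and the quadratic term $-\frac{\eta_0}2\nabla^3f[\cdot,\cdot]$. Hence $F^2=\mathrm{id}+\delta\widetilde Y$, where $\widetilde Y$ has coefficients in $\mathbb R[\delta]$. Modulo $\delta$ it equals $Y=A_0Y_0+Y_0\circ A_0$, that is,
$$Y_S=2S(\eta_0\,b\cdot T-1),\qquad Y_T=-\eta_0\,b\,S^2 .$$
Direct differentiation shows that $Y$ has the first integral
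$$I(S,T)=(\eta_0\,b\cdot T-1)^2+\kappa^2S^2,\qquad \kappa=\eta_0\|b\|/\sqrt2\neq0 .$$

Write the rescaled curve as $T=\hat c(S)=\sum_{k\ge2}\hat c_kS^k$. Its invariance under $F^2$ reads
$$\hat c\big(S+\delta\widetilde Y_S(S,\hat c)\big)=\hat c+\delta\widetilde Y_T(S,\hat c). \tag{14}$$
The coefficient of $S^k$ in (14) expresses $(\mu^{2k}-1)\hat c_k$ as $\delta$ times a polynomial over $\mathbb R[\delta]$ in $\hat c_2,\dots,\hat c_{k-1}$. Since $\mu^{2k}-1=-2k\delta+O(\delta^2)$, induction shows that every $\hat c_k$ is regular at $\delta=0$.

Let $\bar c$ be the value of $\hat c$ at $\delta=0$. The first-order term of (14) in $\delta$ gives $\bar c\,'\,Y_S=Y_T$ along $T=\bar c(S)$. As $Y_S$ is not identically zero there, $I$ is constant along this curve:
$$I(S,\bar c(S))=1. \tag{15}$$

*Step 3: contradiction.* Extend the order of vanishing at $\delta=0$ to a valuation of $\Omega$, with residue field $\mathbb C$. Rescale $\vartheta$ so that the largest coefficient of $S(\vartheta)=s(\vartheta)/\delta$ has absolute value $1$. By (13), the polynomial $T(\vartheta)=t(\vartheta)/\delta$ equals $\hat c(S(\vartheta))$, so its coefficients are integral.

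Their reductions $\bar S$ and $\bar T$ are complex polynomials, and $\bar S$ is non-constant. By (15),
$$(\eta_0\,b\cdot\bar T-1+i\kappa\bar S)\,(\eta_0\,b\cdot\bar T-1-i\kappa\bar S)=1 .$$
Both factors must be constant, so $\bar S$ is constant. This is a contradiction. □

## 9 PROOFS OF THE COROLLARIES

**Corollary 5.1.** In the first family, the sharpness $d^2(x^2+y^2)$ is non-constant on $M$. If $\psi$ is non-constant on $M$, then $\psi(x,1/x)$ is a non-constant Laurent polynomial. So both coordinates of $\pi$ are algebraic over $\mathbb R(\psi\circ\pi)$. By Theorem 4.3, $\psi\circ\pi$ is not algebraic, and Theorem 4.1 applies.

In the second family, the sharpness $\sum_ix_i^{-2}$ is non-constant on $M$. Theorem 4.3 gives one coordinate with no closed form, and permutation symmetry gives the others. □

**Corollary 5.2.** The origin is a critical point with Hessian eigenvalues $\pm(X^\top y)_i$. Thus $s=n=2d$.

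Suppose $a_i=b_i=0$ at a point of $M$. Then both corresponding coordinate directions are tangent to $M$ there. So $M$ has points with $(a_i,b_i)\ne0$ for all $i$. At such points, $\beta:M\to\{X\beta=y\}$ is a submersion. Hence $z^\top\beta$ is non-constant on $M$, and Theorem 4.2 gives the first claim.

For the second claim, take affine coordinates $\omega$ on $\{X\beta=y\}$, and let $\omega^*$ correspond to $\beta^*$. Differentiate $\partial_\omega R(\omega^*,x,\eta)=0$ repeatedly and invert the Hessian in $\omega$. This shows that every derivative of $\omega^*$ lies in the field generated by $\omega^*$ and the derivatives of $R$ evaluated at $(\omega^*,x,\eta)$.

Substitution does not increase transcendence degree, so this field has finite transcendence degree. Thus $z^\top\beta^*$ is DA on an open set, contrary to the first claim. With $\eta$ or $x$ held fixed, the same argument contradicts (T2) or (T1) respectively, by Fubini's theorem. □

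**Corollary 5.3.** After orthogonal changes of basis, $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$ with all $\sigma_i>0$. Each component of $\{AB=Y\}$ is a regular surface of minima and contains a diagonal pair. Let only the $(1,1)$ entries $x,y$ of this pair vary. The resulting plane is invariant, and GD on it is GD for $\frac12(xy-\sigma_1)^2$. The observable restricts to $x^2+y^2$ plus a constant, whose limit has no closed form by Theorem 4.2.

If (T1) or (T2) failed for the matrix problem, Lemma 7.2 would make the corresponding germs DA at every point of $\mathcal D$. This includes an open subset of the plane near its minima, with $\eta$ small. That is a contradiction. □

**Corollary 5.4.** Put $\sigma_\varepsilon(\zeta)=\sigma(\varepsilon\zeta)/\varepsilon$. This function is analytic in $(\varepsilon,\zeta)$, has positive derivative in $\zeta$, and equals $c\zeta$ at $\varepsilon=0$, where $c=\sigma'(0)$.

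Let $X$ be the input matrix, with rows $X_i$, let $\mathbf y$ be the labels, and let $z$ be the test input. Consider all tuples $(\varepsilon,X,\mathbf y,z,W,a,\eta)$ with $\operatorname{rank}X=m$ such that GD with activation $\sigma_\varepsilon$ converges to a zero-loss point with $a\ne0$ and sharpness below $2/\eta$.

The gradients of the $m$ outputs with respect to $W$ are $(a\odot\sigma_\varepsilon'(WX_i))X_i^\top$. They are linearly independent when $a\ne0$. Apply the proof of Lemma 7.1 with $v$ the residual vector, and with $(\varepsilon,X,\mathbf y,z)$ as additional coordinates that the iteration fixes. It shows that these tuples form an open set on which the limiting test prediction is analytic.

The tuples whose initial weights already have zero loss form a connected set. Indeed, $\mathbf y$ is then determined by the other entries, and the sets $\{\operatorname{rank}X=m\}$ and $\{a\ne0\}$ are connected because $m<d$ and $w\ge2$. Let $\mathcal S$ be the component containing them. At $\varepsilon=1$ it contains every domain $\mathcal D$ in the statement.

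For $\varepsilon\neq0$, the substitution $(X,\mathbf y,z,\eta)\mapsto(\varepsilon X,\varepsilon\mathbf y,\varepsilon z,\eta/\varepsilon^2)$ turns the problem into one with activation $\sigma$. The iterates are unchanged and the prediction is multiplied by $\varepsilon$. Suppose the germs in (T1), or those in (T2), were DA on a set of positive measure at $\varepsilon=1$. They would then be DA on a set of positive measure in $\mathcal S$, or in the product of $\mathcal S$ with the space of directions. By Lemma 7.2 they would be DA everywhere.

Now take $\varepsilon=0$, $X=c^{-1}(I_m\ \ 0)$, $\mathbf y=e_1$ and $z=c^{-1}e_d$. Let $a=ye_1$, let the first row of $W$ be $(x,0,\dots,0,1)$, and let its other rows be zero. This plane is invariant, GD on it is GD for $\frac12(xy-1)^2$, and the test prediction is $y$. Its points near $xy=1$, with $\eta$ small, lie in $\mathcal S$. By Corollary 5.1, the limit of $y$ has no closed form. This contradiction and Fubini's theorem complete the proof. □

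## 10 TECHNICAL THEOREMS

The following textbook facts were used.

**(F1) Wronskian criterion.** Finitely many elements of a differential field are linearly dependent over its field of constants if and only if their Wronskian vanishes.

**(F2) Implicit function theorem.** Over a non-archimedean valued field, power series whose coefficients grow at most exponentially are closed under composition and under inversion of maps with invertible linear part. Over any field, algebraic power series are closed under the formal implicit function theorem.

**(F3) Valuative criterion of integrality.** The integral closure of a subring of a field is the intersection of the valuation rings of that field which contain the subring.

**(F4) Growth of linear systems.** If $\Delta$ is a divisor on a normal projective variety of dimension $r$ over a field, then $\dim\mathcal L(N\Delta)=O(N^r)$ as $N\to\infty$.

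**(F5) Automorphisms of punctured curves.** In characteristic zero, let a smooth projective curve have genus $g$, and let $\Sigma$ be a finite subset with $2g-2+|\Sigma|>0$. Then only finitely many automorphisms of the curve preserve $\Sigma$.
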